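# A Linear-Time ((w+1)/3 + ε)-Approximation for Unweighted w-Set Packing with Fixed w and ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for unweighted set packing with sets of at most $w$ elements. For fixed $w\ge3$ and $\varepsilon>0$, it runs in $O(n)$ time on $n$ sets and has approximation ratio $\min\{(w+1)/3,\ (\sqrt w+1)^2/4\}+\varepsilon$. The ratio $(w+1)/3+\varepsilon$ previously required time $n^{O(w^3/\varepsilon^2)}$. In particular, three-dimensional matching can be approximated within $4/3+\varepsilon$ in linear time. The algorithm reduces the input to bounded degree while retaining a locally consistent relaxed solution, and then rounds that solution locally. The constant in the running time is very large, so the result is a theoretical one.

*Key words:* set packing; approximation algorithms; local search; linear time; sparsification

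## 1. Introduction

A standard test case for local search in binary optimization is the unweighted $w$-set packing problem

$$Z^*=\max\{\mathbf 1'\mathbf x:\ \mathbf A\mathbf x\le \mathbf 1,\ \mathbf x\in\{0,1\}^n\},\tag{1}$$

where $\mathbf A\in\{0,1\}^{m\times n}$ has at most $w$ ones in each column. For exactly $w$ ones per column, Bertsimas et al. (2013) proved that their general-purpose local search attains the ratio $w^2/(2w-1)$ in time $O\big(n^3\binom{2m}{w^2}\max(m,n)\big)$.

Specialized algorithms attain smaller ratios. Exchanges of bounded size give $w/2+\varepsilon$ and cannot go below $w/2$ (Hurkens and Schrijver 1989). Exchanges of logarithmic size give $(w+2)/3$ (Halldórsson 1995, Sviridenko and Ward 2013) and $(w+1)/3+\varepsilon$. The latter ratio was obtained in quasi-polynomial time by Cygan et al. (2013), in polynomial time by Cygan (2013), and in time $n^{O(w^3/\varepsilon^2)}$ by Fürer and Yu (2014). To our knowledge, it remains the best published ratio for small $w$, and no faster algorithm for it is known.

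For large $w$, Hajiaghayi and Mittal (2026) and Hu et al. (2026) lowered the leading coefficient to $1/4$, and showed that this is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Hajiaghayi and Mittal obtain $w/4+O(\sqrt w)$ deterministically in time $F(w)\,n^7\log^2n$. They also obtain $w/4+O(w/\log w)$ in randomized linear time, in a more general weighted setting.

We show that, for fixed $w$ and $\varepsilon$, all of these ratios for Problem (1) can be matched or improved in deterministic linear time. Let

$$\rho_w=\min\Big\{\frac{w+1}{3},\ \frac{(\sqrt w+1)^2}{4}\Big\}.$$

Our results are the following.

1. For fixed $w\ge3$ and $\varepsilon>0$, we attain the ratio $\rho_w+\varepsilon$ in $O(n)$ time, using a constant number of passes over the input and $O(m)$ words of memory. This improves both the ratio and the order of the running time that Bertsimas et al. (2013) prove for Problem (1).
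2. We reduce any instance, in linear time, to a subfamily of bounded degree that carries consistent local distributions of value nearly $Z^*$. The range of consistency may be chosen as a function of the degree bound.
3. We round such distributions within $(w+1)/3+\varepsilon$ without searching for exchanges of logarithmic size. Instead, one exchange of linear size is assembled from pieces of constant size.
4. We sharpen the rounding of Hajiaghayi and Mittal (2026). For a parameter $\ell$, their loss $(1+2/\ell)^2(1+1/\ell)^2(w+\ell)/4$ becomes essentially $(1+1/\ell)(w+\ell)/4$. This yields the second term of $\rho_w$, which is the smaller one for $w\ge34$.

For $w\le33$, our ratio equals the known one, and the improvement is in the running time.

Several ingredients come from earlier work. The auxiliary graph in item 3 is that of Halldórsson (1995) and Sviridenko and Ward (2013). Our tails adapt the analysis of Cygan et al. (2013) and the tail changes of Fürer and Yu (2014). The pruning of that graph follows Berman and Fürer (1994), and we use non-backtracking walks as in Alon et al. (2002). Local distributions are a form of the relaxation of Sherali and Adams (1990), and repairing them by mixing is a device used by Raghavendra and Steurer (2009). In item 4, the potential function and the descent argument are due to Hajiaghayi and Mittal (2026); we add one more candidate to each step of the descent.

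We describe the algorithm in §2, bound its running time in §3, and prove the approximation guarantee in §4. Section 5 concludes.

## 2. Algorithm

The algorithm has an integer accuracy parameter $Q\ge50$. From now on, $\varepsilon=1/Q$. Constants, including those in $O(\cdot)$, may depend on $w$ and $Q$.

### 2.1. Notation

We regard the columns of $\mathbf A$ as a family $\mathcal F$ of $n\geq1$ nonempty subsets of $\{1,\dots,m\}$, given as lists. We assume that every element occurs in some set, so $m\le wn$. Families may contain repeated sets. For a vector $z$, we write $z(S)=\sum_{e\in S}z_e$ and $|z|=\sum_ez_e$. For a number $t$, we write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

- A *packing* is a subfamily whose members are pairwise disjoint.
- Two members of a family are adjacent if they meet. Connectivity, distances, and the balls $\mathrm{Ball}(e,t)$ refer to this graph. The family has *degree at most* $\Delta$ if each member meets at most $\Delta$ members, itself included. In that case $|\mathrm{Ball}(e,t)|\le\Delta^t$.
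- Given $r$, a *region* is a connected subfamily with at most $r$ members.
- An *$r$-local distribution* $\mu$ assigns to each region $S$ a probability law $\mu_S$ on the packings contained in $S$. These laws are *consistent*: if $S'\subseteq S$ are regions and $O\sim\mu_S$, then $O\cap S'\sim\mu_{S'}$. The *marginal* $\hat x_e$ is the probability that $e$ is present, and the *value* of $\mu$ is $|\hat x|$.
- *Coordinate ascent with step $\eta$* changes one variable by $\pm\eta$, within its bounds, as long as some such change strictly increases the objective.

### 2.2. Algorithm Outline

The algorithm works in *levels*. It keeps a graph $D$ on the elements, which records the pairs that earlier levels found to be near each other. Each level builds a sparse subfamily with a local distribution and rounds it in two ways.

**Algorithm 1**

(1) $D:=$ the graph on $\{1,\dots,m\}$ with no edges
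(2) **repeat** $wQ$ times
(3) &emsp; $(G,\mu,D^+):=\mathrm{SPARSIFY}(D)$
(4) &emsp; compute the packings $\mathrm{BRIDGE}(G,\mu)$ and $\mathrm{DESCEND}(G,\mu)$
(5) &emsp; $D\leftarrow D^+$
(6) **return** the largest packing computed.

### 2.3. The Procedure SPARSIFY

A *block* is a nonempty set of at most $w$ elements that is connected in $D$. For $e\in\mathcal F$, let $\mathcal B(e)$ be the set of connected components of $D[e]$, called the *blocks of $e$*.

Let $d$ be a constant bound on the degree of $D$, with $d=0$ at the first level. A block can be traversed from any of its elements in at most $2w$ steps. Hence each element lies in at most $\Lambda=(d+1)^{2w}$ blocks. Set

$$\theta=2^{-w\Lambda},\qquad M=\frac{4w\Lambda}{\varepsilon^2\theta},\qquad T=\frac{8Mw^3\Lambda}{\varepsilon^3},\qquad \Delta=wT,$$

$$r=r(\Delta),\qquad \tau=\varepsilon(\theta/2)^r,\qquad M'=\frac{2rw\Lambda}{\varepsilon\tau^2}.$$

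The function $r(\cdot)$ is specified in §2.4. The degree bound $\Delta$ does not depend on the current $r$.

The procedure grows a *pool* $G\subseteq\mathcal F$. A block is *used* if it is a block of a pool member. There is a variable $x_e\in[0,1]$ for each $e\in G$. There is also a variable $y_I\in[0,1]$ for each nonempty packing $I$ of used blocks that lies in a region of the family of all blocks. It represents the probability that all of $I$ is present. We put $y_\varnothing=1$, put $y_I=0$ if $I$ contains an unused block, and write $y_B$ for $y_{\{B\}}$.

For a block $B$, a region $S$ of blocks, and a packing $I\subseteq S$, define

$$x(B)=\sum_{e\in G:\,B\in\mathcal B(e)}x_e,\qquad v_B=(x(B)-y_B)_+,\qquad \nu_S(I)=\sum_{\substack{I\subseteq J\subseteq S\\ J\text{ a packing}}}(-1)^{|J\setminus I|}y_J.$$

The objective is the concave, continuously differentiable function

$$\Psi(x,y)=|x|-M\sum_Bv_B^2-M'\sum_{S,I}\big(\nu_S(I)_-\big)^2.\tag{2}$$

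The *profit* of $e\in\mathcal F$ is $1-2M\sum_{B\in\mathcal B(e)}v_B$. Let $\Gamma$ be obtained from $D$ by making each current pool member a clique. A set $e$ is *admissible* if any two of its elements that lie in different blocks of $e$ are at distance more than $(r+1)w$ in $\Gamma$.

Starting from $G=\varnothing$, perform the following two steps $T$ times.

**(S1)** Scan $\mathcal F$. Add $e\notin G$ to the pool if it is admissible, has profit greater than $\varepsilon$, and is disjoint from the sets already added in this scan. Set $x_e=\varepsilon/(2Mw)$, and set any new variables $y_I$ to zero.

**(S2)** Run coordinate ascent on $\Psi$ with step $\eta$.

The pool is a union of $T$ packings. Thus it has degree at most $\Delta$, and there are at most $C_1Z^*$ variables for a constant $C_1$. Each partial derivative of $\Psi$ is $C_2$-Lipschitz in its own variable, for a constant $C_2$. We choose the constant $\eta$ so that $C_1C_2\eta\le\varepsilon$ and $1/\eta$ is an integer multiple of $2Mw/\varepsilon$.

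The remaining steps turn $(x,y)$ into an exact local distribution. Lemma 4 shows that they are well defined.

**(S3)** Call a region $S$ *bad* if $\nu_S(I)<-\tau$ for some $I$, and call its blocks *deleted*. Let $y'_I=0$ if $I$ contains a deleted block, and $y'_I=y_I$ otherwise. Consider the random packing obtained by marking each block independently with probability $1/2$ and keeping the marked blocks that meet no other marked block. Let $y^0_I$ be the probability that it contains $I$. Set $\hat y=(1-\varepsilon)y'+\varepsilon y^0$, and define $\hat\nu_S$ from $\hat y$ as $\nu_S$ is defined from $y$.

**(S4)** For each block $B$ in turn, decrease the variables in $x(B)$ just enough to ensure $x(B)\le y'_B+\varepsilon\theta$. Let $\hat x$ be $1-\varepsilon$ times the resulting vector.

**(S5)** For each $e\in G$ and $B\in\mathcal B(e)$, create a copy $(e,B)$ of $B$, called a *token*. The law on a region of tokens is as follows. Sample the underlying blocks from $\hat\nu$. Each present block $B$ then independently chooses at most one of its tokens, taking $(e,B)$ with probability $\hat x_e/\hat y_B$.

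**(S6)** Take the members $e\in G$ in order of insertion, and replace the tokens $t_1,\dots,t_k$ of $e$ by $e$ itself. Regions that avoid $e$ keep their laws. For a region $S\ni e$, let $S_i$ be the component of $t_i$ in $(S\setminus\{e\})\cup\{t_1,\dots,t_k\}$. Include $e$ with probability $\hat x_e$. Then sample the $S_i$ independently, each conditioned on $t_i$ being present or absent accordingly.

The output consists of $G$, the resulting laws $\mu$, and the graph $D^+$ that joins distinct elements at distance at most $(r+1)w$ in the final $\Gamma$. We have $D^+\supseteq D$, and the degree of $D^+$ is at most the constant $(d+wT+1)^{(r+1)w}$.

### 2.4. The Procedure BRIDGE

This procedure maintains a packing $\mathcal A\subseteq G$. For $X\subseteq G$, let $N(X)$ be the set of members of $\mathcal A$ that meet some member of $X$. *Applying* a packing $X$ replaces $\mathcal A$ by $(\mathcal A\setminus N(X))\cup X$ and gains $|X|-|N(X)|$. If the gain is positive, $X$ is an *improvement*.

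As an example, let the members of $\mathcal A$ correspond to the vertices of a cubic graph of large girth, and the members of a better packing to its edges. There is no small improvement. However, any subtree loses only one unit, and each further edge between subtrees gains one. We therefore grow trees of constant depth from a few roots and join them by more edges than there are roots. The difficulty is that different trees are sampled independently and may conflict.

**Constants.** Given an integer *scale* $s\geq1$, let $\kappa=\Delta^{4s+3}$, and choose an integer $h\ge1$ with

$$\kappa\sum_{t>h}(2t+1)2^{-\lfloor t/Q\rfloor}\le\tfrac14.\tag{3}$$

Put $R=2h+2s+2$, $K=\Delta w^22^{\Delta^R}$, and $g=\varepsilon^2/(2K)$. Choose an integer $L>\max(h,Q)$ such that $\beta=2^{-\lfloor L/Q\rfloor}$, $\delta=L^{-3}$, and $\lambda=3/(g\delta)$ satisfy

$$\lambda w\beta+2(L+1)^2\kappa w\,\lambda\delta\,(\delta+2\beta)\le\tfrac13.\tag{4}$$

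This is possible because the left side tends to zero as $L\to\infty$. Put $\xi=g/(2Lw)$ and $s^+=(2L+3)ws$.

We use the scales $s_1,\dots,s_{3wQ}$, where $s_1=1$ and $s_{i+1}=s_i^+$. Let $s^*=s_{3wQ}^+$, and let $\gamma$ be the smallest $\delta$ among these scales.

**Objects defined by a packing.** Suppose that $\mathcal A$ has no improvement of size at most $s^*$. Fix a scale $s$, an integer $0\le j<1/\xi$, and a packing $O\subseteq G$.

- A set $X\subseteq O$ is *tight* if $|N(X)|=|X|$. Let $C$ be the union of $N(X)$ over tight $X$ with $|X|\le s$. Define $C^+$ in the same way with $s^+$. The *tail* of $a\in C$ is a smallest tight $X$ with $a\in N(X)$, with ties broken lexicographically.
- The multigraph $H_0$ has vertex set $\mathcal A\setminus C^+$. A set $e\in O$ is an edge with distinct *ends* $a,b\notin C^+$ if $N(e)\setminus C=\{a,b\}$. The *tails of $e$* are those of the members of $N(e)\cap C$.
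- A vertex of $H_i$ is *thin* if it has degree at most one or lies on a path of $Q$ vertices of degree two. Deleting all thin vertices of $H_i$ gives $H_{i+1}$.
- The *state* of an edge $e$ of $H_j$ with ends $a,b$ is $(e,\{a,b\},O\cap\mathrm{Ball}(e,R))$.
- An *arm* at $(e,a_0)$, where $a_0$ is an end of the edge $e$ of $H_j$, is a path $P=(a_0,\dots,a_L)$ in $H_j-e$ such that $a_0,\dots,a_{L-1}$ are not thin in $H_j$. Its *root* is $a_L$, its state is that of $e$, and its *weight* is
$$\pi(P)=\prod_{t<L}\frac1{\deg_{H_j}(a_t)-1}.$$
The set $X(P)\subseteq O$ consists of the edges of $P$, their tails, and the tails of $e$.

Each component of a tight set of size at most $s^*$, taken together with its neighbors, is tight, because none is an improvement. Thus a smallest tight set through $a$ is connected through its neighbors. In particular, the tail of $a$ lies within distance $2s-1$ of $a$.

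It follows that each object above has bounded diameter and is determined by the part of $O$ within a bounded distance of any member it involves. Let $R^*\ge Q$ bound these diameters and distances for all scales and all $j$. It depends only on $w$, $Q$, and $\Delta$. We set

$$r(\Delta)=\Delta^{3R^*}.$$

**The experiment for $(s,j)$.** Call two members of $\mathcal A$ *close* if their distance in $G$ is at most $4s+3$. Each member is close to at most $\kappa$ members, itself included.

Independently for each $v\in\mathcal A$, draw a *view* $O_v\sim\mu_{\mathrm{Ball}(v,R^*)}$. The *arms of $v$* are the arms with root $v$ defined by the packing $O_v$.

A *bridge* is an unordered pair of such arms, $P=(a_t)$ and $P'=(a'_t)$, with two properties:

- They have the same state and start at opposite ends of its edge $e$.
- The vertices $a_t$ and $a'_{t'}$ are not close whenever $\max(t,t')>h$.

In particular, the two roots differ. The *sets of the bridge* are $X(P)\cup X(P')\cup\{e\}$, and $e$ is its *middle edge*.

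Make each $v\in\mathcal A$ *active* independently with probability $\delta$. *Select* each bridge with two active roots independently with probability $\lambda\pi(P)\pi(P')$. This is at most one, by (4) and Lemma 8 below. Two distinct selected bridges *clash* if an arm of one and an arm of the other have different roots and contain close vertices. The *score* is

$$\#\{\text{selected bridges}\}-\#\{\text{clashing pairs}\}-\#\{\text{active members}\}.$$

**The procedure.** Start with $\mathcal A=\varnothing$.

**(B1)** Apply improvements of size at most $s^*$ until none remains.

**(B2)** For every pair $(s,j)$, find an outcome of the experiment whose score is at least its expectation.

**(B3)** If the best score is positive and at least $\gamma|\mathcal A|$, discard one bridge from each clashing pair of that outcome, apply the union of the sets of the remaining selected bridges, and go to (B1). Otherwise, return $\mathcal A$.

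### 2.5. The Procedure DESCEND

Discard the members with $\hat x_e=0$, and let $\ell=\lceil Q\sqrt w\rceil/Q$. Define a symmetric matrix $\mathbf W$ by $W_{ee}=1+\ell/\hat x_e$, by $W_{ef}=1$ if $e\ne f$ meet, and by $W_{ef}=0$ otherwise. The potential of Hajiaghayi and Mittal (2026) is

$$\Phi(z)=2|z|-z'\mathbf Wz,\qquad z\ge0.$$

Start from $z=\hat x/(w+\ell)$. Choose a constant rational step $\eta'$ that divides all these coordinates and satisfies $\eta'W_{ee}\le2\varepsilon$ for all $e$. Such a step exists by Lemma 2. While members remain, perform the following steps.

**(D1)** Run coordinate ascent on $\Phi$ with step $\eta'$, and pick a member $e_0$ with $z_{e_0}>0$. One exists because $z=0$ is not a stopping point.

**(D2)** Consider the nonempty packings $Y\subseteq\mathrm{Ball}(e_0,Q)$ in the support of $z$. The *cost* of $Y$ is the decrease of $\Phi$ when $z$ is set to zero on all members that meet $Y$. Choose $Y$ of least cost per member, add it to the output, and remove all members that meet it.

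Balls always refer to the original pool $G$.

## 3. Running Time

We count operations on a random access machine with words of $O(\log n)$ bits.

**Theorem 1.** *For fixed $w$ and $Q$, Algorithm 1 can be implemented deterministically in $O(n)$ time. It makes $O(1)$ sequential passes over $\mathcal F$ and uses $O(m)$ additional words of memory.*

The proof follows three lemmas. The first bounds the progress that SPARSIFY can make.

**Lemma 1.** *Throughout (S1) and (S2), $\Psi$ is nonnegative and nondecreasing, and*

$$\Psi+\frac M2\sum_Bv_B^2+M'\sum_{S,I}\big(\nu_S(I)_-\big)^2\le2w\Lambda Z^*.\tag{5}$$

*Moreover, some scan adds at most $\varepsilon Z^*/w$ sets.*

*Proof.* Let $\mathcal B_0$ consist of the blocks that meet a fixed optimal packing, so $|\mathcal B_0|\le w\Lambda Z^*$. An optimal packing is maximal, so every set has a block in $\mathcal B_0$. Hence

$$|x|\le\sum_{B\in\mathcal B_0}(1+v_B)\le\sum_{B\in\mathcal B_0}\Big(2+\frac{v_B^2}4\Big)\le2w\Lambda Z^*+\frac M2\sum_Bv_B^2.$$

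Substituting in (2) gives (5).

Initially $\Psi=0$, and (S2) never lowers it. Adding a set with value $\zeta=\varepsilon/(2Mw)$ raises $\Psi$ by at least $\varepsilon\zeta-Mw\zeta^2=\varepsilon^2/(4Mw)$. If every scan added more than $\varepsilon Z^*/w$ sets, then $\Psi$ would exceed $T\varepsilon^3Z^*/(4Mw^2)=2w\Lambda Z^*$, contrary to (5). □

**Lemma 2.** *SPARSIFY takes $O(n)$ time. Afterwards, any law $\mu_S$ can be computed in $O(1)$ time, and its probabilities are rationals with bounded denominators.*

*Proof.* The graphs $D$ and $\Gamma$ have bounded degree. There are therefore $O(m)$ blocks and regions of blocks, and they can be listed in $O(m)$ time. Testing one set in (S1) takes $O(1)$ time.

Each variable occurs in $O(1)$ terms of (2), and each term has $O(1)$ variables. In (S2), keep a queue of variables to test. After a change, requeue the variables that share a term with the changed one. All values of $\Psi$ are multiples of $\eta^2$, so Lemma 1 allows only $O(Z^*)$ changes. Steps (S3) and (S4) and the construction of $D^+$ take $O(1)$ time per element.

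To compute $\mu_S$, undo (S6) for the most recently merged member of $S$ and recurse on the components. After at most $r$ such splits, only regions of tokens remain, and (S5) applies. This takes $O(1)$ arithmetic operations on numbers from a fixed finite set. □

**Lemma 3.** *BRIDGE and DESCEND take $O(m)$ time.*

*Proof.* We have $|G|\le TZ^*=O(m)$. In (B1), it suffices to look for improvements $X$ with $X\cup N(X)$ connected. Those containing a given member can be enumerated in $O(1)$ time, and applying one affects only $O(1)$ such tests. At most $Z^*$ improvements are applied, so a queue implements (B1) in $O(m)$ time.

For (B2), give an independent selection coin to each possible bridge, specified by its two roots, views, and arms. The score is then a sum of $O(|G|)$ terms. Each term depends on $O(1)$ independent variables with $O(1)$ values, and each variable affects $O(1)$ terms. Fix the variables one at a time without decreasing the conditional expectation. This takes $O(1)$ time per variable.

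After the first execution of (B1), the packing $\mathcal A$ is maximal in $G$, so it can grow by a factor of at most $w$. Each return from (B3) to (B1) multiplies $|\mathcal A|$ by at least $1+\gamma$, by Lemma 9 below. Hence there are $O(1)$ rounds.

In DESCEND, the coordinates of $z$ remain bounded, since $z_e$ rises only when $(\mathbf Wz)_e<1$. Each execution of (D2) takes $O(1)$ time, removes a member, and lowers $\Phi$ by $O(1)$. Each ascent step raises $\Phi$ by at least a positive constant, and $|\Phi|=O(|G|)$ throughout. Thus there are $O(|G|)$ ascent steps in all. A queue maintained across iterations finds them in $O(|G|)$ time. □

*Proof of Theorem 1.* There are $wQ$ levels, and each takes $O(n)$ time by Lemmas 2 and 3. The input is read only in (S1). All other data consist of $O(1)$ words per element. □

## 4. Performance Guarantee for Set Packing Problems

Let $Z_H$ be the size of the packing returned by Algorithm 1.

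**Theorem 2.** *For $w\ge3$ and $Q\ge50$, Algorithm 1 returns a feasible solution of Problem (1) with*

$$\frac{Z^*}{Z_H}\le\Big(1+\frac{20}{Q}\Big)\min\Big\{\frac{w+1}3,\ \frac{(\sqrt w+1)^2}{4}\Big\}.$$

We analyze the three procedures in turn and prove the theorem at the end of the section.

### 4.1. The Sparse Family

**Lemma 4.** *At every level, $\mu$ is an $r$-local distribution on $G$ with marginals $\hat x$.*

*Proof.* By inclusion–exclusion, $\nu_S$ is the unique signed measure on packings in $S$ with $\sum_{J\supseteq I}\nu_S(J)=y_I$ for all $I$. These measures therefore have total mass one and are consistent. The same holds for $\hat\nu_S$, so only its nonnegativity needs checking.

Passing from $y$ to $y'$ moves the mass of each packing to that packing with its deleted blocks removed. On a bad region, the result is the point mass at $\varnothing$. On any other region, every resulting mass is at least $-2^r\tau=-\varepsilon\theta^r$.

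At most $rw\Lambda$ blocks meet a region $S$. With probability at least $\theta^r$, the marked ones among them are exactly a prescribed packing $I\subseteq S$. The random packing of (S3) then intersects $S$ in $I$. Hence $\hat\nu_S(I)\ge-(1-\varepsilon)\varepsilon\theta^r+\varepsilon\theta^r\ge0$.

Similarly $y^0_B\ge\theta$, so $\hat x(B)\le(1-\varepsilon)(y'_B+\varepsilon\theta)\le\hat y_B$. The blocks underlying a region of tokens form a region. Thus (S5) gives an $r$-local distribution on tokens, in which every token of $e$ has marginal $\hat x_e$.

We show that each replacement in (S6) preserves this property. Just before $e$ is formed, every member is a token or a set inserted before $e$. A path of length at most $r$ between two tokens of $e$ would therefore give a path of length at most $(r+1)w$ between two blocks of $e$, in the graph $\Gamma$ at the time $e$ was inserted. Admissibility excludes this.

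Now let $S\ni e$ be a region. Each component of $(S\setminus\{e\})\cup\{t_1,\dots,t_k\}$ contains some $t_i$, because $S$ is connected. No component contains two of them, because a shortest such connection would have at most $r-1$ interior members. So the $S_i$ are distinct regions with no intersections between them, and (S6) produces a packing.

Each $S_i$ retains its old law in this construction. A subregion of $S$ that avoids $e$ lies in one $S_i$, so it has the correct law. A subregion that contains $e$ splits into regions $S'_i\subseteq S_i$. Given the status of $e$, these are independent and have their old conditional laws. This proves consistency. □

**Lemma 5.** *At some level, $|\hat x|\ge(1-7\varepsilon)Z^*$.*

*Proof.* Fix an optimal packing $O^*$. If a set is inadmissible at any time during a level, it has fewer blocks with respect to $D^+$ than with respect to $D$. This can happen to each set at no more than $w-1$ levels. Hence, at one of the $wQ$ levels, at most $\varepsilon Z^*$ members of $O^*$ are ever inadmissible.

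At that level, take a scan that adds at most $\varepsilon Z^*/w$ sets, as provided by Lemma 1. These sets meet at most $\varepsilon Z^*$ members of $O^*$. Consider the moment just before this scan. Let $O'$ consist of the members of $O^*$ that are then in the pool or have profit at most $\varepsilon$. Every other member of $O^*$ is inadmissible when scanned or meets a set added in the scan. Thus $|O'|\ge(1-2\varepsilon)Z^*$.

Extend $\Psi$ by variables $x_e$ for $e\in O'\setminus G$, currently zero, but keep the terms $v_B^2$ only for the currently used blocks. The extended function is concave and has the same current value. Its derivative in a new variable is the profit of that set, which is at most $\varepsilon$.

Let $x^*$ be the indicator vector of $O'$. Let $y^*_I=1$ if every block in $I$ is a block of a member of $O'$, and $y^*_I=0$ otherwise, for each variable $y_I$. All penalties vanish at $(x^*,y^*)$, so the extended function has value $|O'|$ there.

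Coordinate ascent has stopped at the current point. Hence the derivative along each feasible direction of an old coordinate is at most $C_2\eta$. By concavity,

$$|O'|\le\Psi+C_1Z^*\cdot C_2\eta+\varepsilon|O'|\le\Psi+2\varepsilon Z^*.$$

Since $\Psi$ never decreases, we have $|x|\ge\Psi\ge(1-4\varepsilon)Z^*$ before (S3).

By (5), the number of deleted blocks is at most $2rw\Lambda Z^*/(M'\tau^2)=\varepsilon Z^*$. Also by (5),

$$\sum_B(v_B-\varepsilon\theta)_+\le\frac1{\varepsilon\theta}\sum_Bv_B^2\le\frac{4w\Lambda Z^*}{\varepsilon\theta M}=\varepsilon Z^*.$$

The total decrease in (S4) is at most the sum of these two quantities. Therefore $|\hat x|\ge(1-\varepsilon)(1-6\varepsilon)Z^*\ge(1-7\varepsilon)Z^*$. □

### 4.2. The Ratio $(w+1)/3$

Throughout this subsection, $\mathcal A$ has no improvement of size at most $s^*$. In particular, it is maximal, and $|G|\le\Delta|\mathcal A|$.

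The laws $\mu_S$ need not come from one global distribution, so we fix the meaning of expectations. If a quantity is determined by $O\cap S$ for a region $S$, its expectation is taken with $O\sim\mu_S$. By consistency, any larger region gives the same number. Expectations of sums are taken term by term. Every counting inequality below is a sum of inequalities that hold for all packings and each concern one ball of radius $3R^*$. Such a ball is a region, so these inequalities also hold in expectation.

For $\mathcal R\subseteq\mathcal A$, call $X\subseteq G$ *$\mathcal R$-balanced* if the members of $N(X)\setminus\mathcal R$ can be assigned to distinct members of $X$ that meet them. This implies $|N(X)|\le|X|+|\mathcal R|$.

**Lemma 6.** *If $X$ is $\mathcal R$-balanced and $Y$ is $(\mathcal R\cup N(X))$-balanced, then $X\cup Y$ is $\mathcal R$-balanced. In particular, unions of $\mathcal R$-balanced sets are $\mathcal R$-balanced. A packing of size at most $s^*$ is tight if and only if it is $\varnothing$-balanced.*

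*Proof.* Use the assignment of $X$ on $N(X)\setminus\mathcal R$, and that of $Y$ on the remaining members. A set used by the second assignment meets a member outside $N(X)$, so it is not in $X$. For the last claim, every subset $X'$ of the packing has $|N(X')|\ge|X'|$, and Hall's theorem applies. □

**Lemma 7.** *For every packing $O$ and every scale, $H_0$ has maximum degree at most $w$ and no cycle of length at most $2L+3$. If*

$$|\hat x|>\Big(\frac{w+1}3+\varepsilon\Big)|\mathcal A|,\tag{6}$$

*then some pair $(s,j)$ satisfies*

$$\mathbb E\,|E(H_j)|\ge\varepsilon|\mathcal A|,\qquad \mathbb E\,\#\{\text{thin vertices of }H_j\}\le\xi|\mathcal A|.\tag{7}$$

*Proof.* A member of $\mathcal A$ meets at most $w$ members of $O$, which gives the degree bound. The edges of a cycle, together with their tails, are $\varnothing$-balanced by Lemma 6. For a cycle of length at most $2L+3$, this set has size at most $s^+$. Its vertices would then belong to $C^+$, a contradiction.

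The same argument shows that if $e\in O$ and $N(e)\setminus C=\{a\}$, then $a\in C^+$.

We next claim that

$$\mathbb E\,\#\{e\in O:N(e)\subseteq C\}\le\mathbb E|C|.\tag{8}$$

Each such $e$ lies in the tail of a member of $N(e)$. Otherwise, $e$ and these tails would form an improvement of size at most $ws+1$. Give the pairs in $G\times\mathcal A$ distinct powers of two as weights. For each tight $X$ of size at most $2s$, let $M_X$ be the unique lightest perfect matching between $X$ and $N(X)$ that uses only intersecting pairs.

If $X\subseteq X'$ are two such sets, then $M_{X'}$ matches $X$ onto $N(X)$, so it restricts to $M_X$. The union of two tails is tight by Lemma 6. The matchings of all tails therefore combine into one matching, in which the partner of $a\in C$ is determined by its tail. Counting the pairs of this locally determined matching from both sides gives (8).

The sets $C^+\setminus C$ of different scales are disjoint. We may thus choose $s$ with $\mathbb E|C^+\setminus C|\le\varepsilon|\mathcal A|/(3w)$. Write $H_0=(V,E)$. Every $e\in O$ is counted in (8), meets $C^+\setminus C$, belongs to $E$, or meets at least three members of $V$. Counting incidences with $V$ bounds the last class by $(w|V|-2|E|)/3$. Since $|C|+|V|\le|\mathcal A|$,

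$$|\hat x|\le\mathbb E|C|+\frac\varepsilon3|\mathcal A|+\frac{\mathbb E\,(w|V|+|E|)}3\le\frac{w+1+\varepsilon}3|\mathcal A|+\frac{\mathbb E\,(|E|-|V|)}3.$$

By (6), $\mathbb E\,(|E|-|V|)\ge2\varepsilon|\mathcal A|$. Hence $\mathbb E\,(|E|-(1+\varepsilon)|V|)\ge\varepsilon|\mathcal A|$.

Deleting thin vertices does not decrease this last expectation. To see this, split each deleted edge equally among its thin ends. A thin vertex receives at most one unit, unless it is an end of a maximal path of at least $Q$ vertices of degree two. In that case it receives at most $3/2$, and we spread its excess equally over the nearest $Q$ vertices of the path. Every thin vertex now holds at most $1+1/Q=1+\varepsilon$. This rule is local, so the first inequality in (7) holds for every $j$.

Finally, each vertex is deleted at most once. The second inequality therefore holds for one of the $1/\xi$ values of $j$. □

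The weights of arms come from a random walk in $H_j$. The walk starts at an end $a_0$ of an edge $e$, as if it had arrived along $e$. It stops upon reaching a thin vertex or after $L$ steps. Otherwise, it leaves along a uniformly random edge other than the one by which it arrived. By Lemma 7, the walks that complete $L$ steps are exactly the arms at $(e,a_0)$, and $\pi(P)$ is the probability of $P$.

**Lemma 8.** *Fix a packing $O$, a vertex $u$, and $0\le t\le L$.*

*(a) For each start $(e,a_0)$, the walk reaches $u$ at step $t$ along at most one path, and with probability at most $2^{-\lfloor t/Q\rfloor}$. In particular, every arm has weight at most $\beta$.*

*(b) The sum of these probabilities over all starts is at most $w$.*

*Proof.* Uniqueness follows from the absence of short cycles. Among any $Q$ consecutive non-thin vertices of a path, one has degree at least three. This proves (a).

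For (b), fix the edge by which the walk arrives at $u$, in at most $w$ ways, and trace the walk backwards. At an earlier vertex $a$, there are $\deg(a)-1$ choices for the preceding edge, and the probability has the factor $1/(\deg(a)-1)$. The total for each arriving edge is thus at most one. □

**Lemma 9.** *For any collection of selected bridges without clashes, the union $X$ of their sets is a packing. Its gain is at least the number of these bridges minus the number of active members. Hence (B3) gains at least the score.*

*Proof.* For an arm $P$ at an edge $e$, write $X^+(P)=X(P)\cup\{e\}$. Every member of $X^+(P)$ is within distance $2s+1$ of a vertex of $P$. So if members of $X^+(P)$ and $X^+(P')$ meet, the corresponding vertices of $P$ and $P'$ are close. There are three cases.

- If $P$ and $P'$ have the same root, both members lie in one view.
- If they have different roots and belong to different bridges, they contain no close vertices.
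- If they form one bridge, the close vertices have indices at most $h$. Both members then lie in $\mathrm{Ball}(e,R)$, where the two views agree.

In every case, distinct members are disjoint. Thus $X$ is a packing.

Let $\mathcal R$ be the set of active members. Each $X(P)$ is $\mathcal R$-balanced by Lemma 6: begin with its tails, and assign $a_t$ to the edge $a_ta_{t+1}$ for $t<L$. Hence the union $X^-$ of the sets $X(P)$ is $\mathcal R$-balanced. A middle edge $e$ has $N(e)\subseteq N(X^-)$, because both of its ends lie on arms and its tails are included.

A middle edge does not belong to $X(P)$ for either of its own arms, because it is not an edge of $P$ and members of tails have all their neighbors in $C$. It also does not belong to $X^+(P'')$ for an arm $P''$ of another bridge. Indeed, one of its own arms has a root different from that of $P''$, and the bridges would clash. The middle edges are therefore distinct and lie outside $X^-$, so each adds one to the gain. □

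**Lemma 10.** *If (7) holds, the expected score is at least $\delta|\mathcal A|$.*

*Proof.* We first bound from below the expected total weight $\sum\pi(P)\pi(P')$ of all bridges.

For a possible state $\sigma$, let $p_\sigma$ be the probability under $\mu$ that its edge belongs to $H_j$ and has state $\sigma$. There are at most $K|\mathcal A|$ states, and $\sum_\sigma p_\sigma\ge\varepsilon|\mathcal A|$ by (7). The Cauchy–Schwarz inequality gives

$$\sum_\sigma p_\sigma^2\ge2g|\mathcal A|.$$

Let $a,b$ be the ends in $\sigma$. For a sequence $P=(a_0,\dots,a_L)$ with $a_0=a$, let $q_\sigma(P)$ be the expectation of the quantity that equals $\pi(P)$ if $P$ is an arm with state $\sigma$, and zero otherwise. Define $q'_\sigma$ likewise for $b$. By consistency, these numbers can be computed either in the view of the root or in one ball around the edge.

The total masses of $q_\sigma$ and $q'_\sigma$ are $p_\sigma-k_\sigma$ and $p_\sigma-k'_\sigma$, where $k_\sigma,k'_\sigma\ge0$ account for walks that stop early. By Lemma 8(b) and (7),

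$$\sum_\sigma(k_\sigma+k'_\sigma)\le Lw\xi|\mathcal A|=\tfrac12g|\mathcal A|.$$

Consider the pairs of sequences in which $a_t$ is close to $a'_{t'}$. Fix the sequence with the smaller index and apply Lemma 8(a) to the other. This shows that these pairs have $q_\sigma\times q'_\sigma$-mass at most $p_\sigma^2\kappa2^{-\lfloor\max(t,t')/Q\rfloor}$. By (3), the pairs excluded in the definition of a bridge have total mass at most $p_\sigma^2/4$.

All remaining pairs have distinct roots, whose views are independent. The expected total weight of the bridges is therefore at least

$$\sum_\sigma\Big[(p_\sigma-k_\sigma)(p_\sigma-k'_\sigma)-\tfrac14p_\sigma^2\Big]\ge\tfrac34\sum_\sigma p_\sigma^2-\sum_\sigma(k_\sigma+k'_\sigma)\ge g|\mathcal A|.$$

Consequently,

$$\mathbb E\,\#\{\text{selected bridges}\}\ge\lambda\delta^2g|\mathcal A|=3\delta|\mathcal A|.\tag{9}$$

We now count clashes. Say that a selected bridge with roots $v,v'$ is *hit* by another selected bridge if the latter

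(i) has the same two roots, or

(ii) has an arm whose root is outside $\{v,v'\}$ and which contains a vertex close to a vertex of the former.

In every clashing pair, one bridge hits the other. Indeed, if the bridges share at most one root, then one of the two clashing arms has a root that is not shared.

Condition on the views of $v$ and $v'$ and on the selection of a given bridge with these roots. The arms of $v$ have total weight at most $w$, by Lemma 8(b). Each has at most one partner among the arms of $v'$, of weight at most $\beta$. The expected number of hits of type (i) is thus at most $\lambda w\beta$.

For type (ii), at most $2(L+1)\kappa$ vertices are close to the given bridge. By Lemma 8(b) and consistency, the arms of other roots through these vertices have expected total weight at most $2(L+1)^2\kappa w$. The root $u$ of such an arm is active with probability $\delta$.

Condition also on the view of $u$, and let $\sigma$ be the state of the arm. Its partners with active roots outside $\{u,v,v'\}$ have expected total weight at most $\delta p_\sigma\le\delta$. Its partners rooted at $v$ or $v'$ have total weight at most $2\beta$. The expected number of hits of type (ii) is therefore at most

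$$2(L+1)^2\kappa w\,\lambda\delta\,(\delta+2\beta).$$

By (4), the expected number of clashing pairs is at most one third of the expected number of selected bridges. With (9), the expected score is at least $\frac23\cdot3\delta|\mathcal A|-\delta|\mathcal A|=\delta|\mathcal A|$. □

### 4.3. The Ratio $(\sqrt w+1)^2/4$

The next proof follows the descent of Hajiaghayi and Mittal (2026). The added step is the comparison with a single set in (10).

**Lemma 11.** *Let $\alpha=\ell/(\ell+1)$. DESCEND returns a packing of size at least*

$$\frac{4\alpha}{(1+4\varepsilon)^2}\cdot\frac{|\hat x|}{w+\ell}.$$

*Proof.* The members containing a given element form a region and pairwise meet, so their marginals sum to at most one. Hence $\hat x'\mathbf W\hat x\le(w+\ell)|\hat x|$, and initially $\Phi\ge|\hat x|/(w+\ell)$. At the end $\Phi=0$, and only (D2) lowers $\Phi$. It suffices to show that (D2) always has a choice of cost at most $(1+4\varepsilon)^2/(4\alpha)$ per member.

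After (D1), every $e$ in the support of $z$ satisfies $|(\mathbf Wz)_e-1|\le\eta'W_{ee}/2\le\varepsilon$. For a nonempty subset $U$ of the support, define its *density*

$$\phi(U)=\frac1{z(U)}\sum_{e,f\in U}W_{ef}z_ez_f\in[0,1+\varepsilon].$$

Let $N[Y]$ be the set of members of the support that meet a member of $Y$. Expanding $\Phi$ shows that the cost of $Y$ is at most $(\phi(N[Y])+2\varepsilon)\,z(N[Y])$.

Suppose that $U\subseteq\mathrm{Ball}(e_0,Q)$. Let $u=\max_{e\in U}\ell z_e/\hat x_e$, attained at $f$. Then

$$z(N[\{f\}])=(\mathbf Wz)_f-u\le1+\varepsilon-u.\tag{10}$$

Next, sample a packing from the law of $\mathrm{Ball}(e_0,Q)$, restrict it to $U$, and thin it to a packing $Y$ with marginals $\ell z_e/u\le\hat x_e$. Then $\mathbb E|Y|=\ell z(U)/u$, and

$$\mathbb E\,z(N[Y])\le z(U)+\frac\ell u\sum_{e\in U}z_e\sum_{e'\notin U}W_{ee'}z_{e'}\le\Big(\frac u\ell+1+\varepsilon-\phi(U)\Big)\mathbb E|Y|.\tag{11}$$

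Some nonempty outcome satisfies the corresponding inequality without expectations. Average the bounds per member in (10) and (11), with weights $1/(\ell+1)$ and $\ell/(\ell+1)$. The terms in $u$ cancel. Hence one of the two candidates is a nonempty packing $Y\subseteq U$ with

$$z(N[Y])\le\big(1+\varepsilon-\alpha\phi(U)\big)|Y|.$$

Start with $U=\{e_0\}$, and replace $U$ by $N[Y]$ as long as $\phi(N[Y])>\phi(U)+\varepsilon$. There are at most $Q$ replacements, so $U$ stays in $\mathrm{Ball}(e_0,Q)$. When the process stops, the cost of $Y$ per member is at most

$$\big(\phi(U)+3\varepsilon\big)\big(1+\varepsilon-\alpha\phi(U)\big)\le\frac{(1+4\varepsilon)^2}{4\alpha},$$

by the arithmetic–geometric mean inequality. □

We can now combine the three parts.

*Proof of Theorem 2.* Take a level with $|\hat x|\ge(1-7\varepsilon)Z^*$, as provided by Lemma 5. If (6) held when BRIDGE stops, Lemmas 7 and 10 would give a positive score of at least $\gamma|\mathcal A|$, contrary to the stopping rule. Hence

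$$|\hat x|\le\Big(\frac{w+1}3+\varepsilon\Big)Z_H.$$

Since $\sqrt w\le\ell\le\sqrt w+\varepsilon$, we have $(w+\ell)/\alpha=w+1+\ell+w/\ell\le(1+\varepsilon)(\sqrt w+1)^2$. Lemma 11 then gives

$$|\hat x|\le(1+\varepsilon)(1+4\varepsilon)^2\,\frac{(\sqrt w+1)^2}4\,Z_H.$$

Together, these bounds imply

$$\frac{Z^*}{Z_H}\le\frac{(1+\varepsilon)(1+4\varepsilon)^2}{1-7\varepsilon}\,\rho_w\le(1+20\varepsilon)\rho_w,$$

where the last inequality holds for $\varepsilon\le1/50$. □

For $w=3$, Theorem 2 replaces the ratio $9/5$ of Bertsimas et al. (2013) by any constant above $4/3$. Increasing $Q$ changes only the constant factor in Theorem 1, whereas the accuracy parameter enters the exponent of $n$ in Cygan (2013) and Fürer and Yu (2014).

## 5. Conclusions

For every fixed set size $w\ge3$ and fixed $\varepsilon>0$, unweighted set packing has a deterministic linear-time approximation with ratio $\min\{(w+1)/3,(\sqrt w+1)^2/4\}+\varepsilon$. The two main steps are a reduction to bounded degree that retains consistent local distributions, and a rounding that builds large exchanges from samples of constant size.

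The constant factor grows like a tower of exponentials in $w$ and $1/\varepsilon$, and we make no claim of practical efficiency. Unlike the method of Bertsimas et al. (2013), ours is specific to set packing. It remains open whether the constant can be made moderate, and whether the reduction extends to weighted sets and more general binary programs.
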